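# On Chasing Convex Sets of Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player keeps $n$ items in a list and pays one unit for each exchange of neighbors. At every step a partial order on the items is announced, and the list must be turned into one of its linear extensions. This is convex set chasing in the symmetric group, for which Friedman and Linial stated that the greedy algorithm is optimal. We show that the greedy algorithm is not competitive for $n\ge5$, and that the best competitive ratio of a randomized player, against an oblivious adversary, lies between $\Omega(\log n)$ and $O(\log^8 n)$. The upper bound is an existence result, with no bound on the running time. It also holds when order constraints may be violated at a linear price, and so covers the on-line dynamic minimum linear arrangement problem.

## 1. Introduction

Let $S_n$ be the set of arrangements of the items $1,\dots,n$ in a list, where $n\ge2$, and write $\pi(a)$ for the position of item $a$. The distance $\rho(\pi,\sigma)$ is the least number of exchanges of neighbors that turn $\pi$ into $\sigma$. It equals the number of pairs ordered differently by $\pi$ and $\sigma$, and it satisfies

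$$\sum_a|\pi(a)-\sigma(a)|\le 2\rho(\pi,\sigma).\tag{1.1}$$

A subset of $S_n$ is *convex* if it contains all shortest paths between its points. The nonempty convex sets are exactly the sets of linear extensions of partial orders (see Section 4.1).

In the chasing problem of Friedman and Linial [8], a player starts at $\pi_0$ and receives sets $F_1,F_2,\dots$ one at a time. The player answers $F_t$ with a point $\pi_t\in F_t$ and pays $\rho(\pi_{t-1},\pi_t)$. Let OPT be the least possible cost when the requests are known in advance. A randomized on-line algorithm is *$R$-competitive* if its expected cost on every fixed request sequence is at most $R\cdot\mathrm{OPT}$. Thus the adversary is oblivious, and no additive constant is allowed.

The introduction of [8] offers $S_n$ as a space in which convex sets are easy to chase. Referring to the move-to-front rule [16], it states that the greedy algorithm, which always moves to a nearest point of the request, has ratio 1. This is true for requests such as "$a$ comes first," which are linear in the sense of footnote 1 of [8]. It fails for general convex sets. Start from the list

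$$b\;c_1\,c_2\;a_1\,a_2$$

and alternate the requests "$a_1$ and $a_2$ precede $b$" and "$b$ precedes $c_1$ and $c_2$." The first request reverses both pairs $\{a_i,b\}$. Each $c_i$ then costs one more reversal if it ends before $b$, and two if it ends after $b$. The unique greedy answer is therefore $c_1c_2a_1a_2b$. Symmetrically, the second request sends $b$ back to the front. The greedy player pays 4 at every step, whereas a single move to $a_1a_2bc_1c_2$ serves all requests. So the following question is still to be answered.

**Question 1.1.** How well can the convex sets of $S_n$ be chased?

We treat a more general problem, in the spirit of the lazy chasing and function chasing of [8]. An *order function* is a function

$$g(\pi)=\sum_{a\ne b}\alpha_{ab}\,(\pi(a)-\pi(b))_+,\qquad \alpha_{ab}\in[0,\infty],$$

that is finite for at least one $\pi$, with the convention $\infty\cdot0=0$. The cost of answering $g_t$ with $\pi_t$ is $\rho(\pi_{t-1},\pi_t)+g_t(\pi_t)$. Convex sets correspond to coefficients in $\{0,\infty\}$.

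**Theorem 1.2.** *For every $n\ge2$ and every starting point there is a randomized $O(\log^8n)$-competitive algorithm for chasing order functions on $S_n$, and in particular for chasing convex sets. No randomized algorithm for convex sets has ratio less than $(\lfloor\log_2n\rfloor-2)/20$, even if the requests are nested.*

For comparison, convex sets in a $d$-dimensional normed space can be chased with ratio $d$ [14] (see also [1]), and linear growth in $d$ is necessary in every norm [5]. Regarding a list as a point of $\mathbf R^n$ and applying a general convex body chaser therefore gives no polylogarithmic bound. List access subject to one fixed partial order is studied in [12].

The closest earlier problem is *dynamic minimum linear arrangement*, introduced by Olver *et al.* [11]. Its requests are the order functions $|\pi(a)-\pi(b)|$. Polylogarithmic approximations are known for the off-line version [11], [2]. On-line, there is an $\Omega(\log n)$ lower bound [11], and there are logarithmic bounds for a variant in which cliques or paths are gradually revealed [6]. We know of no earlier polylogarithmic competitive ratio for the general on-line problem, and Theorem 1.2 provides one. Our lower bound adapts the construction of [11] and [6].

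Here is an outline of the upper bound. By the minimax theorem we may assume that the requests come from a known distribution. The player then knows the conditional distribution of the optimal off-line list. We take this starting point, and the device of updating an estimate only when its error becomes large, from the work of Celli *et al.* on the generalized $k$-server problem [4]. They in turn point to work of Kesselheim, Molinaro, Patton, and Singla.

Let $x(a)$ be the expected off-line position of $a$, and let $d(a,b)$ be the expected off-line distance between $a$ and $b$. If the request says that $a$ precedes $b$, then $x(b)-x(a)=d(a,b)$. Hence the request is served by sorting on any key $z$ for which $z-x$ is $\frac12$-Lipschitz with respect to $d$.

The key $x$ itself has two defects. It fluctuates as information arrives, even when the off-line player stands still. Also, many items may have nearly equal keys, so that a small change causes many exchanges. We use the freedom in the choice of $z$ to remove both defects. To remove the fluctuations, we write $x$ as a telescoping sum over distance scales and follow each term only to a precision proportional to its scale. To separate the keys, we add random Lipschitz functions.

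Telescoping along partitions of unity is familiar from oblivious routing for transshipment [15], [13], and is related to Lipschitz extension [9]. Our random functions resemble the random shifts of [10]. Sorting along a random projection of an embedding comes from Feige's bandwidth algorithm [7].

Section 2 removes the fluctuations, in a setting that does not mention permutations. Section 3 gives the algorithm and its analysis. Section 4 contains the lower bound and some consequences. All constants hidden in $O(\cdot)$ are absolute.

## 2. Following a Fluctuating Metric

Throughout this section we work on a finite probability space with a filtration $\mathscr G_0\subseteq\dots\subseteq\mathscr G_T$. We are given a finite set $V$, numbers $0<\delta\le\Delta$, and adapted processes $d_t$ and $x_t$ such that

(i) $d_t$ is a metric on $V$ whose nonzero values lie in $[\delta,\Delta]$;

(ii) $x_t\colon V\to\mathbf R$ is 1-Lipschitz with respect to $d_t$;

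(iii) every $d_t(v,w)$ and every $x_t(v)$ is a martingale.

Fix $\ell\ge\max(2,\ \ln|V|,\ \ln(\Delta/\delta))$. A *walk* is an adapted sequence $u_0,\dots,u_T$ of points of $V$. Its *length* is

$$\lambda=\mathbf E\sum_{t=1}^T d_t(u_{t-1},u_t).$$

We omit the time index in statements about a single time. For $r>0$ put

$$P^r(u,v)=\frac{e^{-d(u,v)/r}}{\sum_{w\in V}e^{-d(u,w)/r}}.$$

The denominator is at least 1, because of the term $w=u$.

### 2.1. *Records*

The *record of precision $\varepsilon$* of an adapted real process $M$ is the process $\tilde M$ given by $\tilde M_0=M_0$ and

$$\tilde M_t=\begin{cases}M_t&\text{if }|M_t-\tilde M_{t-1}|>\varepsilon,\\ \tilde M_{t-1}&\text{otherwise.}\end{cases}$$

At all times $|\tilde M-M|\le\varepsilon$. We shall keep many records. The following lemma says that those near a given walk change little on average.

**Lemma 2.1.** *Let $k\in\{2,3\}$, $r>0$, and $0<\eta\le1$. Let $s_1,\dots,s_k\ge r$, with $s_1,s_2\le2r$. For each $v=(v_1,\dots,v_k)\in V^k$ let $M^v$ be a martingale with $|M^v_t|\le d_t(v_1,v_2)$, and let $\tilde M^v$ be its record of precision $\eta r$. Then for every walk of length $\lambda$,*

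$$\mathbf E\sum_{t=1}^T\sum_{v\in V^k}\Big(\prod_{i=1}^kP^{s_i}_{t-1}(u_{t-1},v_i)\Big)\,|\tilde M^v_t-\tilde M^v_{t-1}|=O\Big(\frac{\ell^2}{\eta}\,(\ell r+\lambda)\Big).$$

*Proof.* Put $\varepsilon=\eta r$, $R=4\ell r$, and $h(y)=\sqrt{1+y^2/R^2}$. Then $|h'|\le1/R$ and $h''=1/(R^2h^3)$. Define

$$D^v(u)=\sum_{i=1}^k\frac{d(u,v_i)}{s_i},\qquad L^v=h(\tilde M^v)+h'(\tilde M^v)(M^v-\tilde M^v),\qquad S(u)=\sum_ve^{L^v-D^v(u)}.$$

Our potential function is $\ln S(u)$. It is $(3/r)$-Lipschitz in $u$, because $L^v$ does not depend on $u$.

We first bound its range. The triangle inequality gives $|M^v|\le2rD^v(u)$. Hence

$$0\le h(\tilde M^v)-1\le L^v\le h(M^v)\le1+\frac{D^v(u)}{2\ell}.$$

Let $S^*(u)=\sum_ve^{-D^v(u)}$, which lies in $[1,e^{3\ell}]$. The terms of $S(u)$ with $D^v(u)\le6\ell$ add up to at most $e^4S^*(u)$. Each remaining term is at most $e^{1-3\ell}$, so these add up to at most $e$. Therefore

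$$S^*\le S\le60S^*,\qquad 0\le\ln S\le3\ell+5.$$

It also follows that the probability weights $Q^v(u)=e^{L^v-D^v(u)}/S(u)$ satisfy

$$Q^v(u)\ge\frac1{60}\,e^{h(\tilde M^v)-1}\prod_{i=1}^kP^{s_i}(u,v_i).\tag{2.1}$$

Now consider one time step. Write

$$L^v_t=h(\tilde M^v_{t-1})+h'(\tilde M^v_{t-1})(M^v_t-\tilde M^v_{t-1})+B^v_t.$$

Given $\mathscr G_{t-1}$, the sum of the first two terms has expectation $L^v_{t-1}$. If the record does not change, then $B^v_t=0$. If it changes by an amount of absolute value $y>\varepsilon$, then

$$B_t^v=\int_0^y(y-\zeta)\,h''(\tilde M^v_{t-1}\pm\zeta)\,d\zeta.$$

For $0\le\zeta\le\varepsilon/2$ we have $y-\zeta\ge y/2$ and $h(\tilde M^v_{t-1}\pm\zeta)\le2h(\tilde M^v_{t-1})$. In both cases, therefore,

$$B^v_t\ge\frac{\varepsilon\,|\tilde M^v_t-\tilde M^v_{t-1}|}{32R^2\,h(\tilde M^v_{t-1})^3}.\tag{2.2}$$

The logarithm of a sum of exponentials is convex in the exponents, and here its gradient is $(Q^v)$. Also, $D^v(u)$ is a martingale for each fixed $u$. Consequently

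$$\mathbf E\big[\ln S_t(u_{t-1})-\ln S_{t-1}(u_{t-1})\big]\ge\mathbf E\sum_vQ^v_{t-1}(u_{t-1})\,B^v_t.$$

By the range and the Lipschitz constant of $\ln S$, the left sides add up over $t$ to at most $3\ell+5+3\lambda/r$. On the right we apply (2.1), (2.2), and the inequality $e^{h-1}/h^3\ge\frac14$. This bounds the quantity in the lemma by $O\big((R^2/\varepsilon)(\ell+\lambda/r)\big)$, as required. $\square$

### 2.2. *Smoothed Coordinates*

Put $r_j=2^j\delta/\ell$, and let $J$ be the least integer with $r_J\ge100\Delta$. Then $J=O(\ell)$ and $r_J<200\Delta$. Set $\eta=1/(100J)$, and write $\langle M\rangle_i$ for the record of $M$ of precision $\eta r_i$.

At each time we define probability vectors $p_j(u)=p_j(u,\cdot)$ on $V$, by induction on $j$. Let $p_0(u)$ be the unit mass at $u$. For $1\le j\le J$ put

$$\hat d_j(u,c)=\sum_{i=0}^{j-2}\sum_{v,w}p_i(u,v)\,p_{i+1}(u,w)\,\big\langle d(v,c)-d(w,c)\big\rangle_i+\sum_vp_{j-1}(u,v)\,\big\langle d(v,c)\big\rangle_{j-1},\tag{2.3}$$

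$$p_j(u,c)=\frac{e^{-\hat d_j(u,c)/r_j}}{Z_j(u)},\qquad Z_j(u)=\sum_ce^{-\hat d_j(u,c)/r_j}.$$

Finally, put

$$\hat x(u)=\sum_{i=0}^{J-1}\sum_{v,w}p_i(u,v)\,p_{i+1}(u,w)\,\big\langle x(v)-x(w)\big\rangle_i.\tag{2.4}$$

If each record is replaced by the true value, then (2.3) telescopes to $d(u,c)$, and (2.4) telescopes to $x(u)-\sum_wp_J(u,w)x(w)$. These identities hold for any probability vectors in place of $p_1(u),p_2(u),\dots$ .

**Lemma 2.2.** *The following hold at every time.*

1. *For $1\le j\le J$ we have $|\hat d_j(u,c)-d(u,c)|\le r_j$, and $\hat d_j(u,c)$ is 2-Lipschitz in $u$.*
2. *For $0\le j\le J$ we have $p_j(u,c)\le e^2P^{r_j}(u,c)$ and $\|p_j(u)-p_j(u')\|_1\le4d(u,u')/r_j$.*
3. *For $1\le j\le J$ the function $\ln p_j(u,c)$ is $(4/r_j)$-Lipschitz in $u$.*
4. *The function $\hat x-x$ is $\frac14$-Lipschitz.*

*Proof.* Part 2 holds for $j=0$, because $P^{r_0}(u,u)\ge1/(1+|V|e^{-\ell})\ge\frac12$ and distinct points are at distance at least $r_0$.

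Assume part 2 for all indices below $j$. The difference $\hat d_j(u,c)-d(u,c)$ is the expression (2.3) with each record replaced by its error. The errors at level $i$ are at most $\eta r_i$ in absolute value, so the difference is at most $\eta r_j$ in absolute value. The errors do not depend on $u$. When $u$ is changed to $u'$, the weights at level $i$ change in $\ell_1$ norm by at most $8d(u,u')/r_i$. Thus the difference has Lipschitz constant at most $8J\eta=0.08$. This proves part 1 for $j$.

Part 3 and the first half of part 2 follow at once. For the second half, let $p_c$ be proportional to $e^{\theta_c}$, and move $\theta$ along a segment. Then $\dot p_c=p_c(\dot\theta_c-\sum_wp_w\dot\theta_w)$, so $\|\dot p\|_1\le2\|\dot\theta\|_\infty$. This completes the induction.

In part 4, the errors of the records again contribute at most $0.08$ to the Lipschitz constant. The values of $x$ lie in an interval of length $\Delta$, so the term $\sum_wp_J(u,w)x(w)$ contributes at most $4\Delta/r_J\le0.04$. $\square$

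### 2.3. *The Total Variation*

We write $p_j^t$ for $p_j$ at time $t$. The *motion* of a walk at step $t$ is

$$\mu_t=|\hat x_t(u_t)-\hat x_{t-1}(u_{t-1})|+\frac1J\sum_{j=1}^Jr_j\,\|p^t_j(u_t)-p^{t-1}_j(u_{t-1})\|_1.$$

**Theorem 2.3.** *Every walk of length $\lambda$ satisfies $\mathbf E\sum_t\mu_t=O\big(\ell^4(\ell\Delta+\lambda)\big)$.*

*Proof.* Put $\Lambda=\ell\Delta+\lambda$. By Lemma 2.2, moving from $u_{t-1}$ to $u_t$ at the fixed time $t$ contributes $O(\lambda)$ in all. It remains to treat the passage from time $t-1$ to time $t$ at the fixed point $u=u_{t-1}$. We denote this increment by $\partial$, and evaluate quantities without $\partial$ at time $t-1$. Let

$$A_j=r_j\,\mathbf E\sum_t\|\partial p_j(u)\|_1,\qquad A=\max_{0\le j\le J}A_j.$$

These numbers are finite, and $A_0=0$.

The increment of (2.3) is the sum of two expressions: the old weights times the increments of the records, and the increments of the weights times the new records. In the second expression we may replace the new records by their errors. Indeed, the new true values telescope to $d_t(u,c)$ under both the old and the new weights. Therefore

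$$|\partial\hat d_j(u,c)|\le U_j(c)+2\eta\sum_{i<j}r_i\|\partial p_i(u)\|_1,$$

where $U_j(c)$ is (2.3) with each record replaced by the absolute value of its increment.

Multiply by $p_j(u,c)$, sum over $c$ and $t$, and take expectations. By part 2 of Lemma 2.2, each level of $U_j$ is covered by Lemma 2.1. For $i\le j-2$ we use the scales $(r_i,r_{i+1},r_j)$, and for the last level we use $(r_{j-1},r_j)$. Each level contributes $O(\ell^3\Lambda)$. Hence

$$\mathbf E\sum_t\sum_cp_j(u,c)\,|\partial\hat d_j(u,c)|\le O(\ell^4\Lambda)+2\eta JA.\tag{2.5}$$

Next we pass from the exponents to the probabilities. Let $\theta_c=-\hat d_j(u,c)/r_j$, and abbreviate $p_c=p_j(u,c)$ and $Z=Z_j(u)$. From $1-y\le\ln(1/y)$ we get

$$\|\partial p\|_1=2\sum_c(-\partial p_c)_+\le2\sum_cp_c\,(\partial\ln Z-\partial\theta_c)_+.$$

Convexity gives $\partial\ln Z\ge-\sum_cp_c|\partial\theta_c|$, and so $(\partial\ln Z)_+\le\partial\ln Z+\sum_cp_c|\partial\theta_c|$. Thus

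$$\|\partial p\|_1\le2\,\partial\ln Z+4\sum_cp_c|\partial\theta_c|.\tag{2.6}$$

By Lemma 2.2, $\ln Z_j$ lies in $[-1,\ell+1]$ and is $(2/r_j)$-Lipschitz. It follows that

$$r_j\,\mathbf E\sum_t\partial\ln Z\le(\ell+2)r_j+2\lambda=O(\Lambda).$$

Now (2.5) and (2.6) give $A_j\le O(\ell^4\Lambda)+8\eta JA$ for every $j$. Since $8\eta J=0.08$, we conclude that $A=O(\ell^4\Lambda)$.

We split the increment of (2.4) in the same way. The increments of the records contribute $O(\ell^4\Lambda)$, by Lemma 2.1 with $k=2$. The errors of the new records contribute at most $2\eta(J+1)A$. This time the telescoping leaves the term $\sum_w\partial p_J(u,w)\,x_t(w)$. Its absolute value is at most $\Delta\|\partial p_J(u)\|_1$, so it contributes at most $A$. $\square$

## 3. Partial-Order Chasing

### 3.1. *Reduction to a Known Distribution*

**Lemma 3.1.** *Fix $n$ and $\pi_0$. Suppose there are numbers $R$ and $B$ with the following property: for every finitely supported distribution on sequences of order functions of a common length, some randomized on-line algorithm has expected cost at most $R\,\mathbf E\,\mathrm{OPT}+B$. Then there is a randomized $2R$-competitive algorithm for order functions.*

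*Proof.* Take such a distribution, and let $c$ be the least expected cost of a deterministic on-line algorithm on it. Concatenate $q$ independent samples, following each by the order function that forces the list back to $\pi_0$. Every on-line algorithm pays at least $qc$ in expectation. The expected off-line cost is at most $2q\,\mathbf E\,\mathrm{OPT}$. Letting $q\to\infty$, we obtain $c\le2R\,\mathbf E\,\mathrm{OPT}$. Padding with zero functions extends this to sequences of different lengths.

Consider only deterministic algorithms that always choose a point where the request is finite. On a finite set of request sequences they have finitely many behaviors. The minimax theorem, applied to the payoff $\text{cost}-2R\cdot\mathrm{OPT}$, gives a randomized algorithm that is $2R$-competitive on this finite set.

The deterministic algorithms form a product of finite sets, which is compact, and the cost on a given sequence is a continuous function on it. The Radon probability measures on this product are weak-$*$ compact. Each sequence imposes a closed condition on the measure, and any finitely many of these conditions can be met. Hence all can be met at once. $\square$

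From now on we fix a distribution as in the lemma, on sequences $g_1,\dots,g_T$. Let $\mathscr G_t$ be generated by the first $t$ requests. For each sequence in the support, fix an optimal off-line solution $\sigma_0=\pi_0,\sigma_1,\dots,\sigma_T$.

### 3.2. *Snapshots*

To apply Section 2 we need a set $V$ of size polynomial in $n$ whose distances are martingales. We obtain it from the positions of the items in a limited number of off-line lists, past and future, which we call snapshots.

Put $k_0=0$ and $Y_0=\pi_0$. At time $t$, if

$$\Pr\big[\sigma_t\ne Y_{k_{t-1}}\mid\mathscr G_t\big]>\frac1{100n},$$

set $k_t=k_{t-1}+1$ and $Y_{k_t}=\sigma_t$. Otherwise set $k_t=k_{t-1}$. For $k>k_T$ put $Y_k=Y_{k_T}$. The player does not know the lists $Y_k$, but does know $k_t$ at time $t$. At all times

$$\Pr\big[\sigma_t\ne Y_{k_t}\mid\mathscr G_t\big]\le\frac1{100n}.\tag{3.1}$$

Each new snapshot differs from the previous one with conditional probability more than $1/(100n)$. Every such difference costs the off-line player at least 1. Hence

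$$\mathbf E\,k_T\le100n\,\mathbf E\,\mathrm{OPT}.\tag{3.2}$$

Let $K=n^4$. *Round $q$* consists of the times $t$ with $qK\le k_t<(q+1)K$. When round $q$ begins, we condition on the requests seen so far and start the construction of Section 2 afresh, with

$$V=\{1,\dots,n\}\times\{qK,\dots,(q+1)K-1\},\qquad\delta=\frac1{100n^2},\qquad\Delta=n,\qquad\ell=10\ln n.$$

The function $x_t$ and the distances between distinct points are

$$x_t(a,k)=\mathbf E[Y_k(a)\mid\mathscr G_t],\qquad d_t\big((a,k),(b,k')\big)=\mathbf E\big[|Y_k(a)-Y_{k'}(b)|\mid\mathscr G_t\big]+\delta.$$

Conditions (i)–(iii) hold, and $\ell$ is large enough.

Item $a$ follows the walk $u_t(a)=(a,k_t)$ during the round, and this walk stays still once the round is over. Since $k_t$ is known at time $t$, a step from $(a,k-1)$ to $(a,k)$ contributes $|Y_k(a)-Y_{k-1}(a)|+\delta$ in expectation to its length. By (1.1) and (3.2), the expected sum of the lengths of all these walks, over all items and rounds, is at most

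$$2\,\mathbf E\,\mathrm{OPT}+n\delta\,\mathbf E\,k_T\le3\,\mathbf E\,\mathrm{OPT}.\tag{3.3}$$

Within a round we write $x(a)$, $\hat x(a)$, $p_j(a)$, and $d(a,b)$ for the values at the current points of the walks. We write $\mu_t(a)$ for the motion of the walk of $a$. Distinct items satisfy $1\le d(a,b)\le n$, and Jensen's inequality gives

$$\sum_{b\ne a}\frac1{d(a,b)}\le\mathbf E\Big[\sum_{b\ne a}\frac1{|Y_{k_t}(a)-Y_{k_t}(b)|}\ \Big|\ \mathscr G_t\Big]=O(\ell).\tag{3.4}$$

### 3.3. *Random Keys*

Let $G=(G_c)_{c\in V}$ be independent variables with the Gumbel distribution, $\Pr[G_c\le s]=\exp(-e^{-s})$. For a positive vector $w$ put

$$y(w)=\max_c\,(G_c+\ln w_c).$$

Since $e^{-G_c}/w_c$ is exponential with rate $w_c$, the maximum is attained at $c$ with probability $w_c/\|w\|_1$, and $y(w)-\ln\|w\|_1$ again has the Gumbel distribution. For probability vectors $p$ and $p'$ we have $|y(p)-y(p')|=2y(\max(p,p'))-y(p)-y(p')$. Therefore

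$$\mathbf E|y(p)-y(p')|=2\ln\big(1+\tfrac12\|p-p'\|_1\big)\le\|p-p'\|_1.\tag{3.5}$$

Put $m=\lceil\ell\rceil+1$ and $\kappa=1/(16(Jm+1))$. At the start of each round the player draws, for each $1\le j\le J$ and $1\le i\le m$, a family $G$ with its function $y_{ji}$. The player also draws numbers $\xi_0$ and $\xi_{ji}$ uniformly from $[0,\kappa]$. All these choices are independent of each other and of the requests. The *key* of item $a$ is

$$z(a)=\hat x(a)+\xi_0\,\frac an+\sum_{j=1}^J\sum_{i=1}^m\xi_{ji}\,\varphi_{ji}(a),\qquad\varphi_{ji}(a)=r_j\,y_{ji}(p_j(a)).$$

By part 3 of Lemma 2.2, each $\varphi_{ji}$ is 4-Lipschitz. The function $a/n$ is 1-Lipschitz on the items, because their distances are at least 1. With part 4 of that lemma, we obtain for every outcome of the random choices

$$\big|(z(a)-z(b))-(x(a)-x(b))\big|\le\tfrac12d(a,b).\tag{3.6}$$

In the next lemma the requests are fixed, and probabilities refer to the player's random choices.

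**Lemma 3.2.** *Let $D$ be a sum of nonnegative random variables, each of which is either constant or a function of just one of the Gumbel families. Then at any fixed time, for $a\ne b$,*

$$\Pr\big[|z(a)-z(b)|\le D\big]=O(\ell^3)\,\frac{\mathbf ED}{d(a,b)}.$$

*Proof.* Write $d=d(a,b)$. Choose $j$ with $d/(20\ell)<r_j\le d/(10\ell)$. Since $1\le d\le n$, we have $1\le j\le J$. Put $p=p_j(a)$ and $p'=p_j(b)$.

Let $H$ be the set of points of $V$ at distance less than $d/2$ from the current point of $a$. By part 2 of Lemma 2.2, both $p(V\setminus H)$ and $p'(H)$ are at most $e^2|V|e^{-5\ell}\le e^{-6}$. So the set $H'=\{c:p_c\ge2p'_c\}$ satisfies

$$p(H')\ge1-p(V\setminus H)-2p'(H)\ge\tfrac34.$$

The vector $\max(p,2p')$ has total mass at most 3. Hence the maximum defining $y_{ji}(\max(p,2p'))$ is attained in $H'$ with probability at least $\frac14$. In that event $y_{ji}(p)\ge y_{ji}(p')+\ln2$, and so

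$$\varphi_{ji}(a)-\varphi_{ji}(b)\ge\frac d{30\ell}.\tag{3.7}$$

Let $\mathscr B$ be the event that (3.7) fails for all $i=1,\dots,m$. Each term of $D$ is independent of at least $m-1$ of these trials. Thus

$$\mathbf E[D\,1_{\mathscr B}]\le(\tfrac34)^{m-1}\,\mathbf ED\le n^{-2}\,\mathbf ED.$$

Now condition on the Gumbel families, which fixes $D$. Outside $\mathscr B$, some $\xi_{ji}$ has coefficient at least $d/(30\ell)$ in $z(a)-z(b)$. The conditional probability in question is then at most $60\ell D/(\kappa d)$. On $\mathscr B$ we use $\xi_0$, whose coefficient has absolute value at least $1/n$, and get the bound $2nD/\kappa$. Taking expectations, and using $d\le n$ and $1/\kappa=O(\ell^2)$, proves the lemma. $\square$

### 3.4. *Algorithm and Analysis*

At time $t$ the player updates the records, computes the keys, and lets $\pi_t$ list the items in increasing order of key. Ties have probability zero and are broken arbitrarily.

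**Theorem 3.3.** *This algorithm has expected cost $O(\ell^8)\,\mathbf E\,\mathrm{OPT}+O(n^2\ell^9)$.*

*Proof.* We first bound the movement. Fix the requests, and let $t-1$ and $t$ belong to the same round. The key of $a$ changes by at most

$$D(a)=|\hat x_t(a)-\hat x_{t-1}(a)|+\kappa\sum_{j,i}|\varphi^t_{ji}(a)-\varphi^{t-1}_{ji}(a)|.$$

By (3.5) and $\kappa m\le1/J$, we have $\mathbf ED(a)\le\mu_t(a)$. Items $a$ and $b$ can change order only if $|z_{t-1}(a)-z_{t-1}(b)|\le D(a)+D(b)$. Lemma 3.2 and (3.4) therefore give

$$\mathbf E\,\rho(\pi_{t-1},\pi_t)\le O(\ell^3)\sum_{a\ne b}\frac{\mu_t(a)+\mu_t(b)}{d_{t-1}(a,b)}=O(\ell^4)\sum_a\mu_t(a).$$

The first sorting in each round costs at most $n^2$. For the first round we count it as a move made at time 0.

Now average over the requests, and apply Theorem 2.3 to the walk of each item. Conditionally on the history at its start, a round has expected movement cost

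$$O(\ell^8)\Big(n^2\ell+\sum_a\lambda_a\Big),$$

where $\lambda_a$ is the length of the walk of $a$ in that round. By (3.2) the expected number of rounds is at most $1+100\,\mathbf E\,\mathrm{OPT}/n^3$. Together with (3.3), this gives the stated bound for the movement.

It remains to bound the terms $g_t(\pi_t)$. Fix the first $t$ requests and two distinct items $a,b$, and put

$$\beta=\mathbf E\big[(\sigma_t(a)-\sigma_t(b))_+\mid\mathscr G_t\big].$$

We claim that, with the expectation taken over the player's choices,

$$\mathbf E\,(\pi_t(a)-\pi_t(b))_+=O(\ell^4)\,\beta.\tag{3.8}$$

Writing $Y=Y_{k_t}$, we obtain from (3.1)

$$x(a)-x(b)+d(a,b)=2\,\mathbf E\big[(Y(a)-Y(b))_+\mid\mathscr G_t\big]+\delta\le2\beta+0.03.$$

Suppose first that $\beta\le d(a,b)/5$. Then (3.6) gives

$$z(a)-z(b)\le2\beta+0.03-\tfrac12d(a,b)<0.$$

So $a$ always precedes $b$, and the left side of (3.8) is zero.

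Suppose instead that $d(a,b)<5\beta$. By (3.6), $|z(a)-z(b)|\le\frac32d(a,b)$. Thus $|\pi_t(a)-\pi_t(b)|$ is at most the number of items $c\ne a$ with $|z(a)-z(c)|\le\frac32d(a,b)$. By Lemma 3.2 and (3.4), the expected number of such items is $O(\ell^4)\,d(a,b)$. This proves (3.8).

The coefficients of $g_t$ are known at time $t$. If $\alpha_{ab}=\infty$, then $\beta=0$, and the player obeys the constraint. Summing (3.8) against the finite coefficients gives $\mathbf E\,g_t(\pi_t)=O(\ell^4)\,\mathbf E\,g_t(\sigma_t)$. Summing over $t$ completes the proof. $\square$

The bound in Theorem 3.3 has constants that depend neither on the distribution nor on $T$. So Lemma 3.1 gives the upper bound of Theorem 1.2.

## 4. General Remarks and Consequences

### 4.1. *Convex Sets and a Lower Bound*

The following description is classical (see, for example, [3]). We include the short proof.

**Proposition 4.1.** *A nonempty subset of $S_n$ is convex if and only if it is the set of linear extensions of a partial order.*

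*Proof.* A shortest path reverses each pair at most once. So the sets "$a$ precedes $b$" are convex, and so are their intersections.

Conversely, let $F$ be convex and let $\sigma\notin F$. Take $\pi\in F$ nearest to $\sigma$, and let $\pi'$ be the next point on a shortest path from $\pi$ to $\sigma$. Then $\pi'\notin F$. Let $\{a,b\}$ be the pair reversed in passing from $\pi$ to $\pi'$. If some $\tau\in F$ ordered this pair as $\pi'$ does, then $\pi'$ would lie on a shortest path from $\pi$ to $\tau$, which is impossible. So all members of $F$ order $a$ and $b$ one way, and $\sigma$ orders them the other way. Hence $F$ is determined by the relations common to its members. $\square$

**Proposition 4.2.** *No randomized algorithm for nested convex sets in $S_n$ has competitive ratio less than $(\lfloor\log_2n\rfloor-2)/20$.*

*Proof.* Let $h=\lfloor\log_2n\rfloor$, which we may assume is at least 3. We constrain only the first $2^h$ items of $\pi_0$, and count only the on-line exchanges among them. So we may assume that $n=2^h$.

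Begin with $n$ chains of one item each. Given $n/s$ chains of length $s$, match them in pairs uniformly at random, and concatenate each pair in a random order. Request the linear extensions of the resulting chains. Do this for $s=1,2,4,\dots,n/8$. These $h-2$ requests are nested and nonempty, so $\mathrm{OPT}\le n^2/2$.

Let $\pi$ and $\pi'$ be the player's lists before and after one request, and put $\nu(a)=|\pi(a)-\pi'(a)|$. If chain $A$ is placed before chain $B$, then $\nu(a)+\nu(b)\ge(\pi(a)-\pi(b))_+$ for all $a\in A$ and $b\in B$. Hence

$$\sum_{c\in A\cup B}\nu(c)\ge\frac1s\sum_{a\in A,\ b\in B}(\pi(a)-\pi(b))_+.$$

Given the past, each ordered pair of distinct chains is chosen with probability at least $s/(2n)$. The sum of $(\pi(a)-\pi(b))_+$ over all ordered pairs of items is $(n^3-n)/6$, and pairs within one chain account for at most $n^2s/2$ of it. By (1.1),

$$\mathbf E\,\rho(\pi,\pi')\ge\frac1{4n}\Big(\frac{n^3-n}6-\frac{n^3}{16}\Big)\ge\frac{n^2}{40}.$$

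The total expected cost is thus at least $(h-2)n^2/40$. $\square$

This completes the proof of Theorem 1.2.

### 4.2. *Lazy Chasing and Linear Arrangement*

The distance from $\pi$ to the set "$a$ precedes $b$" is $(\pi(a)-\pi(b))_+$. So Theorem 1.2 includes lazy chasing of these sets in the sense of [8], with a ratio that does not depend on the weights $\varepsilon_i$. Taking $\alpha_{ab}=\alpha_{ba}=1$ gives the following.

**Corollary 4.3.** *On-line dynamic minimum linear arrangement on $n$ items has a randomized $O(\log^8n)$-competitive algorithm against an oblivious adversary.*

The corollary also holds if each request is charged before the player moves. One exchange alters $|\pi(a)-\pi(b)|$ by at most 1, so this convention at most doubles the on-line cost. It does not decrease OPT.

### 4.3. *Deterministic Players*

For deterministic algorithms we obtain only a much weaker bound.

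**Corollary 4.4.** *The convex sets of $S_n$ can be chased deterministically with ratio $O(n\log^8n)$.*

*Proof.* Let $\bar\pi_t(a)$ be the expected position of $a$ under the algorithm of Theorem 1.2. It depends only on the first $t$ requests. Keep a record of precision $\frac13$ of each $\bar\pi(a)$, and sort the items by their records, breaking ties by index.

If the request puts $a$ before $b$, then $\bar\pi_t(b)-\bar\pi_t(a)\ge1$, so the records are in the correct order. By (1.1), the number of changes of records is at most six times the expected cost of the randomized algorithm. Each change moves one item, at a cost less than $n$. $\square$

The construction of Section 2 uses no random choices, but the keys of Section 3.3 do. An adversary who sees the keys could try to crowd them together, and our analysis does not cover this.

**Question 4.5.** Can a deterministic player chase the convex sets of $S_n$ with polylogarithmic ratio? Is the randomized ratio $\Theta(\log n)$? Can a polylogarithmic ratio be attained in polynomial time?
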